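# THE SHARP RANGE OF MODERATE DEVIATIONS FOR CANONICAL U-PROCESSES SATISFYING THE CENTRAL LIMIT THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider U-processes of order $m\ge2$ indexed by countable, uniformly bounded classes of canonical kernels. The central limit theorem implies the moderate deviation principle at a scale $\sqrt n\ll b_n\ll n$, for all such classes, if and only if $(b_n/n)^{m-2}\log n\to\infty$. Thus the implication always holds for $m=2$, while for $m\ge3$ it fails up to $b_n=n/(\log n)^{1/(m-2)}$. For $m\ge3$ we also determine the worst tails compatible with the central limit theorem, up to constants in the exponent and an arbitrarily slowly growing factor. The law of the iterated logarithm can fail, and we find the integral test that replaces it. The counterexamples satisfy the blockwise conditions of Eichelsbacher and the first moment condition of Arcones. The matching upper bounds are proved by deleting a few observations from the sample.

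*Mathematics Subject Classification.* 60F10, 60F15, 60E15.

*Key words and phrases.* Moderate deviations, canonical U-processes, central limit theorem, Bernstein-type inequality, law of the iterated logarithm.

## 1. Introduction

Let $X_1,X_2,\dots$ be independent observations with law $\mu$ on a measurable space $(S,\mathcal S)$, and fix $m\ge2$. Write $[n]=\{1,\dots,n\}$, and let $I_{m,n}$ be the set of $m$-tuples of distinct elements of $[n]$. By a *bounded canonical class* we mean a countable set $\mathcal H$ of symmetric measurable functions $h:S^m\to[-1,1]$ whose $\mu$-integral in any one variable vanishes. We study the unnormalized U-process and its normalized supremum,
$$T_n(h)=\sum_{i\in I_{m,n}}h(X_{i_1},\dots,X_{i_m}),\qquad Z_n=n^{-m/2}\|T_n\|_{\mathcal H},$$
where $\|\cdot\|_{\mathcal H}$ is the norm of $l_\infty(\mathcal H)$. Moderate deviations refer to positive sequences with
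$$b_n/n\to0,\qquad b_n^2/n\to\infty. \tag{1.1}$$

Let $d_2$ be the distance of $L_2(\mu^{\otimes m})$ and put $\mathcal H_\eta=\{h-h':h,h'\in\mathcal H,\ d_2(h,h')\le\eta\}$. The class satisfies the *central limit theorem* (CLT) if $(\mathcal H,d_2)$ is totally bounded and
$$\lim_{\eta\to0}\limsup_{n\to\infty}\mathbb P\big(\|T_n\|_{\mathcal H_\eta}>\delta n^{m/2}\big)=0\quad\text{for all }\delta>0. \tag{1.2}$$
This is the equicontinuity form of the convergence in law of $n^{-m/2}T_n$ to a tight Gaussian chaos; see Arcones and Giné (1993).

The class satisfies the *moderate deviation principle* (MDP) at scale $b_n$, with rate function $I$, if
$$-\inf_{\operatorname{int}\Gamma}I\le\liminf_n\frac n{b_n^2}\log\mathbb P(b_n^{-m}T_n\in\Gamma)\le\limsup_n\frac n{b_n^2}\log\mathbb P(b_n^{-m}T_n\in\Gamma)\le-\inf_{\operatorname{cl}\Gamma}I$$
for every $\Gamma\subset l_\infty(\mathcal H)$ in the $\sigma$-field generated by the coordinates. A rate function with compact level sets is called good. The natural candidate is
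$$I_{\mathcal H}(\phi)=\inf\Big\{\tfrac12\|f\|_2^2:\ f\in L_2^0(\mu),\ \Phi(f)=\phi\Big\},\qquad \Phi(f)(h)=\int h\,f^{\otimes m}\,d\mu^{\otimes m}, \tag{1.3}$$
where $L_2^0(\mu)$ consists of the centered square integrable functions.

The following is known. For uniformly bounded empirical processes ($m=1$), the CLT implies the MDP at every scale (1.1), and it implies the law of the iterated logarithm (LIL); see Ledoux (1992) and Wu (1994). Eichelsbacher (1998) proved MDPs for U-processes in the normalization suited to the linear term of the Hoeffding decomposition. For bounded classes he works with three kinds of hypotheses. We use the numbering of the preprint version of that paper.

The first is a uniform entropy bound (Condition 3.1 there). For a canonical class it gives the inequality of Arcones and Giné (1994),
$$\mathbb P(Z_n\ge t)\le C\exp(-ct^{2/m}). \tag{1.4}$$
The second is the first moment condition (Condition 3.2 there)
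$$\sup_n n^{1-m}E\Big\|\sum_{i\in I_{m,n}}\varepsilon^{(1)}_{i_1}\varepsilon^{(2)}_{i_2}h(X^{(1)}_{i_1},\dots,X^{(m)}_{i_m})\Big\|_{\mathcal H}<\infty. \tag{1.5}$$
Here and below, the $X_i^{(l)}$ have law $\mu$, the $\varepsilon_i$ and $\varepsilon_i^{(l)}$ are fair signs, and all these variables are independent. For a canonical class, (1.5) gives the inequality of Arcones (1995),
$$\mathbb P(Z_n\ge t)\le2\exp(-ct\,n^{1-m/2}). \tag{1.6}$$
The third kind concerns the independent blocks $Y_i=(X_i^{(1)},\dots,X_i^{(m)})$ (Theorems 2.4 and 2.6 there). These blockwise hypotheses hold at every scale if $\mathcal H$ is totally bounded and
$$\lim_{\eta\to0}\limsup_{n\to\infty}n^{-1/2}E\Big\|\sum_{i\le n}\varepsilon_ih(Y_i)\Big\|_{\mathcal H_\eta}=0. \tag{1.7}$$

On a canonical class the linear term vanishes, and the rate function of those MDPs is infinite away from the origin. To improve them one must pass to the normalization $b_n^{-m}$. This has been done for Vapnik–Červonenkis classes by Eichelsbacher (2000), and for kernels with values in a space of type 2 by Eichelsbacher and Schmock (2003). The LIL is known in the same two settings (Arcones and Giné 1995), and it has been characterized in Hilbert spaces (Adamczak and Latała 2008).

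We ask whether the improvement is possible under (1.5) and (1.7), even when the CLT is assumed as well. It is possible for all such classes exactly when
$$\lim_{n\to\infty}\Big(\frac{b_n}n\Big)^{m-2}\log n=\infty. \tag{1.8}$$
For $m=2$ this is no restriction. For $m\ge3$ it excludes every power $b_n=n^\beta$ with $1/2<\beta<1$.

The reason is as follows. In our examples one observation of polynomially small probability allows a kernel to be fitted to the rest of the sample, and it then contributes order $n^{m-1}$ to $T_n$. About $b_n^m/n^{m-1}$ such observations produce a deviation of size $b_n^m$. Their logarithmic cost is of order $(b_n^m/n^{m-1})\log n$, and (1.8) says that this is much larger than $b_n^2/n$.

The paper is arranged as follows. Section 2 proves tail bounds for bounded canonical classes with $\{Z_n\}$ tight. For $m\ge3$ they gain a factor $\log n$ over the exponent of (1.6), until the exponent of (1.4) is reached. Section 3 deduces the MDP from the CLT under (1.8), and gives an almost sure bound. Section 4 contains the counterexamples for $m\ge3$, which show that these results are sharp. In particular, a bounded canonical class may satisfy the CLT although $\limsup_n Z_n/(\log n)^{m/2}=\infty$ almost surely.

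Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $m$ and may change from line to line.

## 2. Bernstein-type inequalities via deletion

Throughout this section $\mathcal H$ is a bounded canonical class.

**Theorem 2.1** (Tail bounds under tightness). *Assume that $\{Z_n\}$ is tight. There are constants $C',c'>0$, depending on $\mathcal H$, such that for all $n\ge m$ and $t>0$,*
$$\mathbb P\Big(\max_{k\le n}\|T_k\|_{\mathcal H}>tn^{m/2}\Big)\le C't^{-2/m}, \tag{2.2}$$
$$\mathbb P(Z_n>t)\le C'\exp(-c't)\qquad\text{if }m=2, \tag{2.3}$$
$$\mathbb P(Z_n>t)\le C'\exp\big(-c'\min\{t^{2/m},\ t\,n^{1-m/2}\log n\}\big)\qquad\text{if }m\ge3. \tag{2.4}$$

Under (1.5), inequality (2.3) is the same as (1.6). General moment inequalities in terms of auxiliary suprema are due to Adamczak (2006) and, for $m=2$, to Clémençon, Lugosi and Vayatis (2008). What we need beyond these is the logarithmic gain in Proposition 2.11 below.

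We use two known inequalities. The first is from Montgomery-Smith (1993); see also de la Peña and Giné (1999, Theorem 1.1.5). The second is the integrated form of Ledoux and Talagrand (1991, Theorem 4.7). We write $|\cdot|_2$ for the Euclidean norm.

**Lemma 2.5** (Montgomery-Smith). *For i.i.d. random vectors $\xi_i$ in a separable Banach space and $t>0$,*
$$\mathbb P\Big(\max_{k\le n}\Big\|\sum_{i\le k}\xi_i\Big\|>t\Big)\le9\,\mathbb P\Big(\Big\|\sum_{i\le n}\xi_i\Big\|>t/30\Big).$$

By monotone convergence this also applies to suprema over countably many coordinates.

**Lemma 2.6** (Talagrand). *Let $\mathcal A\subset\mathbb R^n$ be bounded and $R=\sup_{a\in\mathcal A}|\sum_i a_i\varepsilon_i|$. Then $\|R\|_p\le C(ER+\sqrt p\,\sup_{a\in\mathcal A}|a|_2)$ for $p\ge1$.*

The next two lemmas are variants of standard facts. We prove them in the form that we need.

**Lemma 2.7.** *Let $\mathcal A$ be a bounded set of real arrays indexed by $[n]^m$. Put*
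$$R=\sup_{a\in\mathcal A}\Big|\sum_i a_i\varepsilon^{(1)}_{i_1}\cdots\varepsilon^{(m)}_{i_m}\Big|,\qquad\sigma=\sup_{a\in\mathcal A}|a|_2.$$
*Then $\sigma\le2^{m/2}ER$, and for $p\ge1$,*
$$\|R\|_p\le C\big(p^{(m-1)/2}ER+p^{m/2}\sigma\big).$$
*In particular $\|R\|_p\le Cp^{m/2}ER$.*

*Proof.* The bound on $\sigma$ follows by iterating the inequalities of Khintchine and Minkowski. For the moment bound we use induction on $m$, starting with Lemma 2.6. Let $E_1$ denote integration in $\varepsilon^{(1)}$, and put
$$R'=\sup_{a\in\mathcal A,\ |v|_2\le1}\Big|\sum_i a_iv_{i_1}\varepsilon^{(2)}_{i_2}\cdots\varepsilon^{(m)}_{i_m}\Big|.$$
Khintchine's inequality gives $R'\le\sqrt2E_1R$. Lemma 2.6, applied conditionally, gives
$$\|R\|_p\le C\big(\|E_1R\|_p+\sqrt p\,\|R'\|_p\big).$$

The variable $R'$ is a supremum of order $m-1$ over arrays of Euclidean norm at most $\sigma$. The variable $E_1R$ is a seminorm of $\varepsilon^{(2)}\otimes\dots\otimes\varepsilon^{(m)}$, so by duality it too is a supremum of order $m-1$. By induction,
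$$\|E_1R\|_p\le Cp^{(m-1)/2}ER,\qquad\|R'\|_p\le C\big(p^{(m-2)/2}ER+p^{(m-1)/2}\sigma\big).\qquad\square$$

For finite sets $A,A_1,\dots,A_m\subset\mathbb N$ define
$$D(A_1,\dots,A_m)(h)=\sum_{i\in A_1\times\dots\times A_m}h(X^{(1)}_{i_1},\dots,X^{(m)}_{i_m}),$$
$$R_A=\Big\|\sum_{i\in A^m}\varepsilon^{(1)}_{i_1}\cdots\varepsilon^{(m)}_{i_m}h(X^{(1)}_{i_1},\dots,X^{(m)}_{i_m})\Big\|_{\mathcal H},\qquad M_A=E_\varepsilon R_A.$$
Write $R_n$ and $M_n$ when $A=[n]$. Let $D_n^*$ be the maximum of $\|D(A_1,\dots,A_m)\|_{\mathcal H}$ over all intervals $A_1,\dots,A_m\subset[n]$, and set
$$V_n=\sup_{h\in\mathcal H}n^{-m}\sum_{i\in[n]^m}h(X^{(1)}_{i_1},\dots,X^{(m)}_{i_m})^2\le1.$$
The following comparisons use the arguments of Giné and Zinn (1994) and de la Peña and Montgomery-Smith (1995).

**Lemma 2.8.** *For all $n\ge1$, $t>0$ and $p\ge1$:*

(a) $\mathbb P(\max_{k\le n}\|T_k\|_{\mathcal H}>Ct)\le C\,\mathbb P(D_n^*>t)$;

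(b) $\mathbb P(D_n^*>Ct)\le C\max_{1\le l\le m}\mathbb P(\|T_{ln}\|_{\mathcal H}>t)$;

(c) $\mathbb P(M_n>Ct)\le C\,\mathbb P(D_n^*>t)$;

(d) $\|Z_n\|_p\le Cn^{-m/2}\|R_n\|_p$.

*Proof.* Let $\tau_1,\tau_2,\dots$ be independent and uniform on $[m]$, independent of the sample. Put
$$W_k(h)=m^m\sum_{i\in I_{m,k}}h(X_{i_1},\dots,X_{i_m})\prod_{l=1}^m1\{\tau_{i_l}=l\}.$$
Then $E_\tau W_k=T_k$. Given $\tau$, the process $m^{-m}W_k$ is distributed, jointly in $k$, as $D([k_1],\dots,[k_m])$, where $k_l=\#\{i\le k:\tau_i=l\}$.

(a) Fix the sample, $k$ and $h$. The centered variable $\xi=W_k(h)-T_k(h)$ is a sum of functions that each depend on at most $m$ of the $\tau_i$. Hypercontractivity on $[m]^n$ gives $\|\xi\|_4\le C\|\xi\|_2$ (O'Donnell 2014, Chapter 10), and hence $\|\xi\|_2\le C\|\xi\|_1$. Since $E\xi_+=E\xi_-=\|\xi\|_1/2$, both $\{\xi\ge0\}$ and $\{\xi\le0\}$ have probability at least $c$.

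Thus $|W_k(h)|\ge|T_k(h)|$ with $\tau$-probability at least $c$. Choosing $k$ and $h$ according to the sample and using Fubini's theorem, we get
$$c\,\mathbb P\Big(\max_{k\le n}\|T_k\|_{\mathcal H}>t\Big)\le\mathbb P\Big(\max_{k\le n}\|W_k\|_{\mathcal H}>t\Big)\le\mathbb P(m^mD_n^*>t).$$

(b) For $J\subset[m]$, let $T^J$ be the unnormalized U-process of the pooled sample $\{X_i^{(l)}:i\le n,\ l\in J\}$. Symmetry and inclusion–exclusion give
$$m!\,D([n],\dots,[n])=\sum_{J\subset[m]}(-1)^{m-|J|}T^J.$$
This bounds the tail of the full decoupled sum. Applying Lemma 2.5 conditionally to each of the $m$ samples in turn bounds the tail of $\max_{k_1,\dots,k_m\le n}\|D([k_1],\dots,[k_m])\|_{\mathcal H}$. Finally, $D_n^*$ is at most $2^m$ times this maximum.

(c) Given the signs, split each sample according to its signs. Then $R_n$ is bounded by a sum of $2^m$ variables, each stochastically dominated by $D_n^*$. Hence $\mathbb P(R_n>2^mt)\le2^m\mathbb P(D_n^*>t)$. Moreover $\mathbb P_\varepsilon(R_n\ge M_n/2)\ge c$, by Lemma 2.7 and the Paley–Zygmund inequality.

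(d) Apply Jensen's inequality to $T_n=E_\tau W_n$. Since the kernels are canonical, $D([k_1],\dots,[k_m])$ is a conditional expectation of $D([n],\dots,[n])$. Symmetrizing the latter in each of the $m$ samples costs a factor $2^m$. $\square$

The source of the logarithm is the next lemma. It says that a hereditary property which is likely for $2qn$ observations holds for $n$ observations after very few deletions. It adapts to i.i.d. samples the one-sided inequality for two product measures of Talagrand (1995, Section 2.3).

**Lemma 2.9** (Deletion). *Let $Y_1,Y_2,\dots$ be i.i.d. with law $\nu$. Let $\mathcal G$ be a measurable family of finite sequences which contains the empty sequence and is closed under passing to subsequences. Let $\kappa(y)$ be the least number of entries that must be removed from $y$ to obtain a member of $\mathcal G$. Then for all integers $n\ge1$ and $q\ge2$,*
$$E\,q^{\kappa(Y_1,\dots,Y_n)}\cdot\mathbb P\big((Y_1,\dots,Y_{2qn})\in\mathcal G\big)\le2.$$

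*Proof.* Add a point $*$ to the state space and put $\nu_q=(1-1/q)\delta_*+\nu/q$. Let $F$ be a measurable function of $N$ variables such that replacing any one variable by $*$ decreases $F$ by an amount in $[0,1]$. We claim that
$$\int q^F\,d\nu_q^{\otimes N}\int q^{-F}\,d\nu^{\otimes N}\le1. \tag{2.10}$$

For $N=1$ we may assume $F(*)=0$. Then $g=q^{-F}$ takes values in $[1/q,1]$, so $1/g\le1+q(1-g)$. With $a=\int g\,d\nu$, the left side of (2.10) is at most $(2-a)a\le1$.

For the induction step define $G$ by $q^{G(y)}=\int q^{F(x,y)}\,d\nu_q^{\otimes(N-1)}(x)$. Then $0\le G(y)-G(*)\le1$. The induction hypothesis gives $\int q^{-F(x,y)}\,d\nu^{\otimes(N-1)}(x)\le q^{-G(y)}$, and the case $N=1$ applied to $G$ proves (2.10).

Now take $N=2qn$, and let $F$ be the value of $\kappa$ on the subsequence of entries different from $*$. Removing an entry decreases $\kappa$ by $0$ or $1$, so (2.10) applies. Its second integral is at least $\mathbb P((Y_1,\dots,Y_N)\in\mathcal G)$.

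Under $\nu_q^{\otimes N}$, the number of entries different from $*$ has mean $2n$ and variance at most $2n$. It is smaller than $n$ with probability at most $2n/(n+1)^2\le1/2$. Given their positions, these entries are i.i.d. with law $\nu$. So the first integral is at least $\frac12Eq^{\kappa(Y_1,\dots,Y_n)}$. $\square$

**Proposition 2.11.** *Suppose that $K\ge1$ and $\mathbb P(M_N\le KN^{m/2})\ge1/2$ for all $N$. Then for $2\le p\le n$,*
$$\|Z_n\|_p+n^{-m/2}\|R_n\|_p\le C\big(p^{m/2}\|V_n\|_p^{1/2}+K\,r_{n,p}\big), \tag{2.12}$$
*where $r_{n,p}=p/\log p$ if $m=2$, and $r_{n,p}=p\,n^{m/2-1}/\log n$ if $m\ge3$. Such a $K$ exists whenever $\{Z_n\}$ is tight.*

*Proof.* The last assertion follows from Lemma 2.8(b) and (c). By Lemma 2.8(d), it remains to estimate $R_n$.

Fix an integer $q\ge2$ and put $L=K(2qn)^{m/2}$. The quantity $M_A$ is a function of the blocks $(Y_i)_{i\in A}$, and by Jensen's inequality it increases with $A$. So Lemma 2.9 applies to the family of sequences of blocks for which this quantity is at most $L$.

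We obtain a set $A\subset[n]$, depending only on the blocks, such that $M_A\le L$ and $\kappa=n-|A|$ satisfies $Eq^\kappa\le4$. In particular $\|\kappa\|_p\le Cp/\log q$. Since the kernels are bounded by $1$,
$$R_n\le R_A+mn^{m-1}\kappa.$$
Applying Lemma 2.7 to $R_A$, conditionally on the blocks, yields
$$n^{-m/2}\|R_n\|_p\le C\Big(p^{m/2}\|V_n\|_p^{1/2}+Kq^{m/2}p^{(m-1)/2}+\frac{p\,n^{m/2-1}}{\log q}\Big).$$

For $m=2$ take $q=\lceil p^{1/4}\rceil$, so that $qp^{1/2}\le2p^{3/4}\le Cr_{n,p}$. For $m\ge3$ take $q=\lceil n^{1/(2m)}\rceil$. As $p\le n$, we then have
$$q^{m/2}p^{(m-1)/2}\le Cn^{1/4}\,p\,n^{(m-3)/2}\le Cr_{n,p}.$$
In both cases the last term of the estimate is also at most $Cr_{n,p}$. $\square$

*Proof of Theorem 2.1.* By Lemma 2.8(b) there is $K'$ with $\mathbb P(D_N^*>K'N^{m/2})\le1/2$ for all $N$. For each integer $r\ge1$, the variable $D^*_{rn}$ dominates the maximum of $r$ independent copies of $D_n^*$. Therefore
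$$\mathbb P\big(D_n^*>K'(rn)^{m/2}\big)\le1-2^{-1/r}\le1/r.$$
Together with Lemma 2.8(a), this gives (2.2).

For the other two bounds we may assume $t\le n^{m/2}$, since $Z_n\le n^{m/2}$. Let $p=c't$ if $m=2$, and $p=c'\min\{t^{2/m},tn^{1-m/2}\log n\}$ otherwise, with $c'\le1$. Then $p\le n$. If $p<2$, the bounds hold with $C'=e^2$. If $p\ge2$ and $c'$ is small enough in terms of $K$ and $m$, then (2.12) gives $\|Z_n\|_p\le t/e$. Markov's inequality yields $\mathbb P(Z_n>t)\le e^{-p}$. $\square$

## 3. Moderate deviations for classes satisfying the CLT

**Theorem 3.1** (Moderate deviations for canonical U-processes). *Let $m\ge2$ and let $\mathcal H$ be a bounded canonical class satisfying the CLT. If $\{b_n\}$ satisfies (1.1) and (1.8), then $\mathcal H$ satisfies the MDP at scale $b_n$ with the good rate function (1.3). For $m=2$ this covers every sequence satisfying (1.1).*

For finite classes we use the result of Eichelsbacher and Schmock (2003), specialized to bounded, completely degenerate kernels with values in $\mathbb R^d$.

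**Lemma 3.2** (Eichelsbacher, Schmock). *A finite bounded canonical class satisfies the MDP at every scale (1.1), with the good rate function (1.3).*

*Proof of Theorem 3.1.* Put $\phi_n=b_n^{-m}T_n$. As in Wu (1994) and Eichelsbacher (1998), the main step is to show that for every $\delta>0$,
$$\lim_{\eta\to0}\limsup_{n\to\infty}\frac n{b_n^2}\log\mathbb P\big(\|\phi_n\|_{\mathcal H_\eta}>\delta\big)=-\infty. \tag{3.3}$$

*Proof of (3.3).* Total boundedness, (1.2) and the bound $ET_n(h)^2\le m!\,n^m$ show that $\{Z_n\}$ is tight. Let $K$ be as in Proposition 2.11. The class $\frac12\mathcal H_\eta$ is bounded and canonical; denote its quantities by $M_{n,\eta}$ and $V_{n,\eta}$. Since $M_{n,\eta}\le M_n$, the same $K$ serves for all $\eta$.

Lemma 2.7 gives $V_{n,\eta}\le\min\{1,2^mn^{-m}M_{n,\eta}^2\}$. Hence, by (1.2) and Lemma 2.8(b) and (c),
$$v(\eta):=\limsup_nEV_{n,\eta}\to0\quad\text{as }\eta\to0.$$
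Changing one block changes $V_{n,\eta}$ by at most $m/n$. The bounded differences inequality (McDiarmid 1989) therefore gives $\|V_{n,\eta}\|_p\le EV_{n,\eta}+C\sqrt{p/n}$.

Fix $a>0$ and take $p=ab_n^2/n$, so that $p\to\infty$ and $p/n\to0$. The quantity $n^{m/2}b_n^{-m}r_{n,p}$ equals $a/\log p$ if $m=2$, and $a(n/b_n)^{m-2}/\log n$ if $m\ge3$. It tends to zero in both cases, in the second by (1.8). So (2.12) implies
$$\limsup_n\big\|\,\|\phi_n\|_{\mathcal H_\eta}\big\|_p\le Ca^{m/2}v(\eta)^{1/2}.$$
For small $\eta$ the right side is less than $\delta/e$. By Markov's inequality the upper limit in (3.3) is then at most $-a$. This proves (3.3).

*Compactness of the level sets.* The ball $B_a=\{f\in L_2^0(\mu):\|f\|_2^2\le2a\}$ is weakly compact. For any square integrable kernels,
$$|\Phi(f)(h)-\Phi(f)(h')|\le d_2(h,h')\|f\|_2^m.$$
Approximating $h$ by finite sums of product functions shows that $f\mapsto\Phi(f)(h)$ is weakly continuous on $B_a$. By total boundedness, $\Phi$ is continuous from $B_a$ with the weak topology into $l_\infty(\mathcal H)$. So the infimum in (1.3) is attained when it is finite, and $\{I_{\mathcal H}\le a\}=\Phi(B_a)$ is compact.

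*Proof of the upper bound.* Let $F$ be closed and $0<a<\inf_FI_{\mathcal H}$. Choose $\delta>0$ such that $F$ has distance more than $3\delta$ from $\Phi(B_a)$. Choose $\eta$ such that $\eta(2a)^{m/2}\le\delta$ and the upper limit in (3.3) is at most $-a$. Let $\mathcal N\subset\mathcal H$ be a finite $\eta$-net.

If $\phi_n\in F$ and $\|\phi_n\|_{\mathcal H_\eta}\le\delta$, then $\|\phi_n-\Phi(f)\|_{\mathcal N}\ge\delta$ for every $f\in B_a$. This last condition defines a closed subset of $\mathbb R^{\mathcal N}$ on which $I_{\mathcal N}\ge a$. Lemma 3.2 gives the upper bound $-a$, and we let $a$ increase to $\inf_FI_{\mathcal H}$.

*Proof of the lower bound.* Fix $f\in L_2^0(\mu)$ and $\delta>0$. Choose $\eta$ such that $\eta\|f\|_2^m\le\delta$ and the upper limit in (3.3) is less than $-\|f\|_2^2/2$. For a finite $\eta$-net $\mathcal N$,
$$\mathbb P\big(\|\phi_n-\Phi(f)\|_{\mathcal H}<3\delta\big)\ge\mathbb P\big(\|\phi_n-\Phi(f)\|_{\mathcal N}<\delta\big)-\mathbb P\big(\|\phi_n\|_{\mathcal H_\eta}>\delta\big).$$
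By Lemma 3.2 the first term on the right has exponential rate at least $-\|f\|_2^2/2$, and the second is negligible in comparison. $\square$

For $m\ge3$ the theorem does not reach the scale of the LIL. The maximal inequality (2.2) gives a weaker almost sure bound.

**Corollary 3.4.** *Let $\mathcal H$ be a bounded canonical class with $\{Z_n\}$ tight. If $a_n>0$ is nondecreasing and $\sum_n1/(na_n)<\infty$, then $Z_n/a_n^{m/2}\to0$ almost surely.*

*Proof.* By (2.2), for every $\delta>0$,
$$\mathbb P\Big(\max_{k\le2^{r+1}}\|T_k\|_{\mathcal H}>\delta(2^ra_{2^r})^{m/2}\Big)\le\frac{2C'\delta^{-2/m}}{a_{2^r}}.$$
The right side is summable in $r$ by Cauchy condensation, and the Borel–Cantelli lemma applies. $\square$

## 4. Examples

From now on $m\ge3$ and $\alpha=20^{1-m}$. Call a bounded canonical class *regular* if it satisfies the CLT, (1.5) and (1.7). Up to the rescaling $h\mapsto(h+1)/2$, such a class meets the assumptions on the class in Theorems 2.4, 2.6 and 3.9(b) of Eichelsbacher (1998).

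**Theorem 4.1** (Sharpness of the tail bounds). *For every positive sequence $\omega_n\to\infty$ there is a regular class with the following property. For all large $n$ and all $1\le t\le cn^{m/2}$, we have $\mathbb P(Z_n\ge t)\ge\exp(-Ct^{2/m})$ and*
$$\mathbb P(Z_n\ge t)\ge\begin{cases}t^{-2/m}/\omega_n,&t\le\alpha n^{m/2-1},\\[2pt] \exp(-Ct\,n^{1-m/2}\log n),&t>\alpha n^{m/2-1}.\end{cases} \tag{4.2}$$

So neither the power in (2.2) nor the order of the exponent in (2.4) can be improved. Taking $\omega_n=\log n$ shows that the CLT is compatible with $EZ_n^r\to\infty$ for all $r>2/m$, including $r=1$.

**Theorem 4.3** (Sharpness of the moderate deviation range). *Let $\mathcal H$ be the class constructed for Theorem 4.1. Let $\{b_n\}$ satisfy (1.1), with $b_n^2/n\ge\omega_n$ for large $n$. Then $\mathcal H$ satisfies the MDP at scale $b_n$, with some rate function, if and only if (1.8) holds. If $(b_n/n)^{m-2}\log n\to0$, then for every $a>0$,*
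$$\frac n{b_n^2}\log\mathbb P\big(\|T_n\|_{\mathcal H}\ge ab_n^m\big)\to0.$$

Given any scale that violates (1.8), the choice $\omega_n=b_n^2/n$ produces a counterexample at that scale.

**Theorem 4.4** (Failure of the LIL). *If $a_n>0$ is nondecreasing and $\sum_n1/(na_n)=\infty$, there is a regular class with $\limsup_nZ_n/a_n^{m/2}=\infty$ almost surely.*

The LIL would bound this upper limit for $a_n=\log\log n$. By the theorem, even $a_n=\log n$ is too small, and the integral test of Corollary 3.4 is exact.

Finally, a bound on a fixed moment of $Z_n$ does not move the threshold (1.8).

**Theorem 4.5** (Examples with bounded moments). *For every $1\le r<\infty$ there is a regular class with $\sup_nEZ_n^r<\infty$ and the following property. If $\{b_n\}$ satisfies (1.1) and $b_n^2\ge n\log n$, then the MDP at scale $b_n$ holds if and only if (1.8) holds.*

### 4.1. The construction

Let $S=\mathbb N\times[0,1)\times\{-1,1\}$, with points $x=(\ell,u,s)$. Under $\mu$ the three coordinates are independent, $\mu(\ell=j)=2^{-j}$ for $j\ge1$, and $u$ and $s$ are uniform. Write $X_i=(\ell_i,u_i,s_i)$.

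Fix integers $1\le d_j\le2^j$ such that
$$d_j\to\infty,\qquad\rho_j:=d_j^{m-1}2^{-jm/2}\to0.$$
The *$j$-cells* are the $16^j$ half-open intervals of equal length that partition $[0,1)$. For $j\ge2$ and a nonempty union $B$ of at most $d_j$ of these cells, put
$$f_j(x)=s\,1\{\ell=j\},\qquad g_B(x)=s\,1\{\ell=1,\ u\in B\},$$
$$h_{j,B}(x_1,\dots,x_m)=\sum_{l=1}^mf_j(x_l)\prod_{l'\ne l}g_B(x_{l'}).$$
Let $\mathcal H^j$ be the finite set of these kernels. Let $\mathcal H^1$ consist of the single kernel $h_1$, the product of the signs of its $m$ arguments. Our class is $\mathcal H=\bigcup_{j\ge1}\mathcal H^j$.

Since $f_j$ and $g_B$ have disjoint supports, all kernels take values in $\{-1,0,1\}$. They are symmetric and odd in each sign, so $\mathcal H$ is a bounded canonical class. Disjointness also gives
$$T_n(h_{j,B})=m\Big(\sum_{i\le n}f_j(X_i)\Big)\sum_{i\in I_{m-1,n}}g_B(X_{i_1})\cdots g_B(X_{i_{m-1}}). \tag{4.6}$$

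At each point of $S^m$ only finitely many kernels are nonzero. Each example can therefore also be read as one bounded kernel with values in the separable Banach space $c_0$.

**Lemma 4.7.** *The class $\mathcal H$ is regular.*

*Proof.* For $z_1,\dots,z_n\in\{-1,0,1\}$ put $\Sigma=\sum z_i$ and $Q=\sum z_i^2$. Newton's identity reads
$$\sum_{i\in I_{k,n}}z_{i_1}\cdots z_{i_k}=\sum_\pi\operatorname{sgn}(\pi)\prod_{\text{cycles }\gamma\text{ of }\pi}\ \sum_{i\le n}z_i^{|\gamma|}, \tag{4.8}$$
where $\pi$ runs over the permutations of $[k]$. A cycle of length $a\ge2$ contributes at most $Q\le Q^{a/2}$ in absolute value. So (4.8) is bounded in absolute value by $k!\max(|\Sigma|,\sqrt Q)^k$.

*An estimate for one level.* Fix $j\ge2$. For a $j$-cell $b$, let $\Sigma_b$ and $Q_b$ correspond to $z_i=g_b(X_i)$, and put $W=\max_b\max(|\Sigma_b|,\sqrt{Q_b})$. Each $Q_b$ is binomial, and its $k$-th factorial moment is at most $\lambda^k$, where $\lambda=n16^{-j}$.

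Let $r\ge4$ be even. Cells with $Q_b\le1$ contribute at most $1$ to $W$. For the other cells we apply Khintchine's inequality to the signs and expand $Q_b^{r/2}$ in falling factorials:
$$EW^r\le1+C_r\sum_bE\big[Q_b^{r/2};Q_b\ge2\big]\le1+C_r16^j(\lambda^2+\lambda^{r/2}).$$
Here $16^j\lambda^2=(\sqrt n\,2^{-j})^4$ and $16^j\lambda^{r/2}\le(\sqrt n\,2^{-j})^r$. Hence $\|W\|_r\le C_r(1+\sqrt n\,2^{-j})$ for every $r\ge1$.

Put
$$Z_{j,n}=n^{-m/2}\|T_n\|_{\mathcal H^j},\qquad F_{j,n}=n^{-1/2}\sum_{i\le n}f_j(X_i),\qquad G_{j,n}=d_jW/\sqrt n.$$
By (4.6), (4.8) and $d_j\le2^j$,
$$Z_{j,n}\le m!\,|F_{j,n}|\,G_{j,n}^{m-1},\qquad\|G_{j,n}\|_r\le C_r\big(1+d_j/\sqrt n\big). \tag{4.9}$$
Since $\|F_{j,n}\|_2=2^{-j/2}$, the Cauchy–Schwarz inequality gives
$$EZ_{j,n}\le C\big(2^{-j/2}+\rho_j(2^j/n)^{(m-1)/2}\big).$$

*The CLT.* Let $A\ge1$. Outside an event of probability at most $2/A$, no $i\le n$ has $2^{\ell_i}>An$. In that case $Z_{j,n}=0$ for all $j\ge2$ with $2^j>An$. Summing the preceding estimate over the remaining levels, we get for $J\ge2$
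$$\sup_n\mathbb P\Big(\sup_{j\ge J}Z_{j,n}>\delta\Big)\le\frac2A+\frac C\delta\Big(2^{-J/2}+A^{(m-1)/2}\sup_{j\ge J}\rho_j\Big).$$
As $A$ is arbitrary, the left side tends to zero when $J\to\infty$.

The kernels are nonzero and pairwise distinct in $L_2$, each $\mathcal H^j$ is finite, and $\|h\|_2^2\le m2^{-j}$ on $\mathcal H^j$. So $(\mathcal H,d_2)$ is totally bounded and all its points are isolated. Consequently, for given $J$ and small enough $\eta$, every nonzero element of $\mathcal H_\eta$ is a difference of two kernels of levels at least $J$. This proves (1.2).

*Condition (1.7).* We have $|\mathcal H^j|\le16^{jd_j}$ and $E\sup_{h\in\mathcal H^j}h(Y_1)^2\le m2^{-j}$. The maximal inequality for subgaussian variables, applied conditionally on the blocks, gives
$$n^{-1/2}E\Big\|\sum_{i\le n}\varepsilon_ih(Y_i)\Big\|_{\mathcal H^j}\le C\big(jd_j2^{-j}\big)^{1/2}.$$
Since $\rho_j\to0$ and $m\ge3$, we have $d_j=O(2^{3j/4})$, so the right side is summable in $j$. The above description of $\mathcal H_\eta$ now gives (1.7).

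*Condition (1.5).* Add the at most $m^2n^{m-1}$ terms with a repeated index, and symmetrize in the remaining $m-2$ samples. The $n$-th term in (1.5) is then at most $m^2+2^{m-2}n^{1-m}ER_n$. This is bounded, by Proposition 2.11 with $p=2$. $\square$

For the lower bounds, let $\Gamma_n$ be the event that

- at least $n/10$ indices $i\le n$ have $\ell_i=s_i=1$, and
- $u_1,\dots,u_n$ lie in distinct $j$-cells for every $j$ with $2^j\ge n$.

The partitions are nested, so the second requirement fails with probability at most $\binom n2n^{-4}$. By Hoeffding's inequality, $\mathbb P(\Gamma_n^c)\le n^{-2}+e^{-cn}$.

**Lemma 4.10.** *For all large $n$ and all $j$ with $2^j\ge n$, on $\Gamma_n$ we have*
$$\|T_n\|_{\mathcal H^j}\ge\alpha\Big|\sum_{i\le n}f_j(X_i)\Big|\min(d_j,n)^{m-1}. \tag{4.11}$$
*For the same $n$ and $j$, and all integers $1\le k\le n/2$,*
$$\mathbb P\big(\|T_n\|_{\mathcal H^j}\ge\alpha k\min(d_j,n)^{m-1}\big)\ge\frac18\binom nk2^{-(j+1)k}. \tag{4.12}$$

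*Proof.* Let $d=\min(d_j,\lceil n/10\rceil)$, which is at least $2m$ when $n$ is large. On $\Gamma_n$ choose $d$ observations with $\ell_i=s_i=1$, and let $B$ be the union of their $j$-cells. Then $g_B$ equals $1$ at these observations and $0$ at all the others. The last sum in (4.6) is
$$d(d-1)\cdots(d-m+2)\ge(d/2)^{m-1}\ge\alpha\min(d_j,n)^{m-1}.$$
This proves (4.11).

Consider the event that exactly $k$ observations have $\ell_i=j$ and that all of these have $s_i=1$. Its probability is
$$\binom nk2^{-(j+1)k}(1-2^{-j})^{n-k}\ge\frac14\binom nk2^{-(j+1)k}.$$
Condition on this event and on the $k$ indices. The $u_i$ remain independent and uniform. Each of the other $n-k\ge n/2$ observations has $\ell_i=s_i=1$ with probability at least $1/4$, independently. So $\Gamma_n$ has conditional probability at least $1/2$ for large $n$, and (4.12) follows from (4.11). $\square$

For Theorems 4.1, 4.3 and 4.4 we choose a nonincreasing sequence $\gamma_j\to0$ with $1/j\le\gamma_j\le1$, and set
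$$d_j=\big\lceil(\gamma_j2^j)^{m/(2m-2)}\big\rceil.$$
Then $d_j\le2^j$, $d_j\to\infty$ and $\rho_j\le2^{m-1}\gamma_j^{m/2}\to0$, so the class is regular. Moreover
$$d_j^{m-1}\ge(\gamma_n2^j)^{m/2}\qquad\text{for }j\le n. \tag{4.13}$$

### 4.2. Lower bounds for the tails

*Proof of Theorem 4.1.* Let $\gamma_n$ decrease so slowly that $\gamma_n\omega_n\to\infty$. We prove (4.2) for the smaller variable
$$Z_n'=\sup\{Z_{j,n}:2^j\ge n\}.$$

Suppose first that $1\le t\le\alpha n^{m/2-1}$. Let $j$ be the least integer with $2^j\ge n(t/\alpha)^{2/m}/\gamma_n$. Then $n\le2^j\le2n^3$, so $j\le n$ for large $n$. By (4.13) and the bound on $t$,
$$\alpha\min(d_j,n)^{m-1}\ge tn^{m/2}.$$
Now (4.12) with $k=1$ gives, for large $n$,
$$\mathbb P(Z_n'\ge t)\ge\frac{n2^{-j}}{16}\ge\frac{\gamma_n}{32}\Big(\frac\alpha t\Big)^{2/m}\ge\frac{t^{-2/m}}{\omega_n}.$$

Suppose next that $\alpha n^{m/2-1}<t\le\alpha n^{m/2}/4$. Let $j$ be the least integer with $2^j\ge n^3$. Then $\gamma_n2^j\ge n^2$, and (4.13) gives $d_j\ge n$. Put $k=\lceil tn^{1-m/2}/\alpha\rceil$, so that $k\le2tn^{1-m/2}/\alpha\le n/2$. By (4.12),
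$$\mathbb P(Z_n'\ge t)\ge\tfrac18(4n^3)^{-k}\ge\exp(-Ctn^{1-m/2}\log n).$$

The remaining bound comes from $h_1$. Put $\Sigma=\sum_{i\le n}s_i$. If $\Sigma\ge\sqrt n$, then (4.8) gives $|T_n(h_1)-\Sigma^m|\le m!\,n\Sigma^{m-2}$. Hence $Z_n\ge t$ whenever $\Sigma\ge y:=\sqrt{2\,m!\,n}\;t^{1/m}$. For $1\le t\le cn^{m/2}$ with $c$ small, we have $\sqrt n\le y\le n/2$. The standard lower bound for binomial tails then gives $\mathbb P(\Sigma\ge y)\ge\exp(-Cy^2/n)$, and $y^2/n=2\,m!\,t^{2/m}$. $\square$

### 4.3. Failure of the moderate deviation principle

*Proof of Theorem 4.3.* Sufficiency of (1.8) is Theorem 3.1. Put $p_n=b_n^2/n$ and $\phi_n=b_n^{-m}T_n$. For $a>0$, apply the bound (4.2) for $Z_n'$ with $t=ap_n^{m/2}$, which lies in the permitted range for large $n$. Since $\omega_n\le p_n$,
$$\mathbb P\big(Z_n'\ge ap_n^{m/2}\big)\ge\min\Big\{a^{-2/m}p_n^{-2},\ \exp\big(-Ca\,p_n(b_n/n)^{m-2}\log n\big)\Big\}.$$
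This proves the last assertion of the theorem.

Suppose that (1.8) fails, so that $(b_n/n)^{m-2}\log n$ is bounded along a subsequence. Consider the closed measurable sets
$$F_J=\Big\{\phi\in l_\infty(\mathcal H):\sup_{j\ge J}\|\phi\|_{\mathcal H^j}\ge1\Big\}.$$
Taking $a=1$, we find $\Lambda<\infty$ such that
$$\limsup_np_n^{-1}\log\mathbb P(\phi_n\in F_J)\ge-\Lambda\qquad\text{for every }J. \tag{4.14}$$

Assume that the MDP holds with a rate function $I$. By its upper bound, each $F_J$ contains a point $\psi$ with $I(\psi)\le\Lambda+1$. Choose a kernel $h$ of level at least $J$ with $|\psi(h)|>1/2$. The lower bound, applied to the open set $\{\phi:|\phi(h)|>1/2\}$, gives
$$\liminf_np_n^{-1}\log\mathbb P\big(|\phi_n(h)|>1/2\big)\ge-\Lambda-1.$$
On the other hand, $|\Phi(f)(h)|\le\|h\|_2\|f\|_2^m$. By Lemma 3.2 for the class $\{h\}$, the left side is therefore at most $-\frac12(2\|h\|_2)^{-2/m}$. Since $\|h\|_2^2\le m2^{-J}$, this is a contradiction for large $J$. $\square$

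*Proof of Theorem 4.5.* Take $d_j=\lceil2^{\beta j}\rceil$ with $\beta=1/(4r(m-1))$. The class is regular by Lemma 4.7. The inequalities of Khintchine and Jensen give
$$E|F_{j,n}|^{2r}\le C_rE\Big(\frac1n\sum_{i\le n}f_j(X_i)^2\Big)^r\le C_r2^{-j}.$$
By (4.9) and Hölder's inequality,
$$\|Z_{j,n}\|_r\le C_r2^{-j/(2r)}d_j^{m-1}\le C_r2^{-j/(4r)}\qquad(j\ge2).$$
The moments of $n^{-m/2}T_n(h_1)$ are bounded by (4.8) and Khintchine's inequality. Summing over $j$ gives $\sup_n\|Z_n\|_r<\infty$.

Now let $j$ be the least integer with $2^{\beta j}\ge n$, and let $k=\lceil b_n^m/(\alpha n^{m-1})\rceil$. Then $d_j\ge n$ and $k=o(n)$. By (4.12),
$$\mathbb P\big(\|T_n\|_{\mathcal H^j}\ge b_n^m\big)\ge\exp\Big(-C_r\big(1+p_n(b_n/n)^{m-2}\big)\log n\Big).$$
If $p_n\ge\log n$ and (1.8) fails, this implies (4.14), and the preceding proof rules out the MDP. The converse is Theorem 3.1. $\square$

### 4.4. Failure of the law of the iterated logarithm

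*Proof of Theorem 4.4.* After multiplying by a constant we may assume $a_n\ge1$. Let $\mathcal M=\{n\ge2:a_n\le n^{1/4}\}$. The series $\sum1/(na_n)$ converges over the complement of $\mathcal M$, so it diverges over $\mathcal M$. Let $\gamma_n$ decrease so slowly that
$$\sum_{n\in\mathcal M}\frac{\gamma_n^2}{na_n}=\infty.$$

For $n\in\mathcal M$, let $j(n)$ be the least integer with $2^{j(n)}\ge na_n/\gamma_n^2$. Then $n\le2^{j(n)}\le2n^{13/4}$, so $j(n)\le n$ for large $n$. The events $\{\ell_n=j(n)\}$, $n\in\mathcal M$, are independent and have probabilities at least $\gamma_n^2/(2na_n)$. By the Borel–Cantelli lemmas, almost surely infinitely many of them occur, and $\Gamma_n$ holds for all large $n$.

If $\ell_n=j(n)$, then $f_{j(n)}(X_n)=\pm1$. So the integer $\sum_{i\le n'}f_{j(n)}(X_i)$ is nonzero for at least one $n'\in\{n-1,n\}$. For this $n'$ and large $n$, (4.11) and (4.13) give
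$$\frac{Z_{n'}}{a_{n'}^{m/2}}\ge\frac{\alpha\min(d_{j(n)},n-1)^{m-1}}{(na_n)^{m/2}}\ge\alpha\min\Big\{\gamma_n^{-m/2},\ \frac{(n-1)^{m-1}}{n^{5m/8}}\Big\}.$$
The right side tends to infinity, because $m-1>5m/8$ for $m\ge3$. $\square$
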